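# Worst-Case Paths of ℓ1–ℓq Multiple Kernel Multi-Task SVMs: The Exponent Counts as One More Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract**—Rakotomamonjy, Flamary, Gasso and Canu tune the exponents of a mixed-norm multi-task penalty by grid search, and suggest path following as a more efficient alternative. We determine the worst-case size of these paths for the convex $\ell_1-\ell_q$ penalty with $q>1$, the hinge loss and strictly positive definite Gram matrices. Fix $M\ge3$ kernels and $T\ge2$ tasks, with $n$ examples per task. Up to factors polynomial in $n$, a kernel can enter and leave the model $3^{n\min(T,M-1)}$ times as the trade-off parameter $C$ varies, and $3^{n\min(T,M)}$ times as $q$ varies. Both lower bounds come with matching upper bounds. Coupling the tasks thus multiplies their path complexities until the number of kernels becomes the limit. When $T\ge M$, the worst path in $q$ is exponentially longer than the worst path in $C$.

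**Index Terms**—Multi-task learning, multiple kernel learning, mixed norm, regularization path, lower bound.

## I. INTRODUCTION

Mixed-norm penalties let related tasks select a common set of features or kernels [2], [12]. Rakotomamonjy et al. [13] argued that the penalty should be adapted to the data, and gave algorithms for the $\ell_p-\ell_q$ family. They choose $C$, $p$ and $q$ on a grid. Their conclusion proposes regularization paths and continuation for choosing the exponents more efficiently.

An exact path algorithm has to report every change in the set of selected kernels. In this work we count these changes in the convex case $p=1$, under the positive definiteness hypothesis used in the convergence analysis of [13].

For $q=1$ the tasks are independent, so their numbers of changes at most add up. For $q>1$ they interact, but only through one norm per kernel. We show that this interaction is enough to make the numbers multiply. One task can turn a monotone signal into a signal with nearly $3^n$ oscillations, and a shared kernel can pass the result to the next task.

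On a path in $C$, one kernel is spent on feeding the parameter into this chain. On a path in $q$ that kernel can be saved, because the effect of $q$ on a task depends on the task's share of the kernel. Matching upper bounds show that the difference is intrinsic to the two kinds of path.

Section II states the result and discusses earlier work. Section III gives the construction, Section IV proves the upper bound, and Section V concludes. Two proofs are postponed to the appendix.

## II. KERNEL SELECTION PATHS

### A. Framework

Task $t\in\{1,\dots,T\}$ has $n$ examples $(x_{t,i},y_{t,i})$ with labels $\pm1$. Kernel $K_k$, $1\le k\le M$, has reproducing space $\mathcal H_k$. For $C>0$ and $q>1$, problem (2)–(3) of [13] with $p=1$ is

$$
\min_{f,b}\ C\sum_{t,i}\Big(1-y_{t,i}\Big(\sum_k f_{t,k}(x_{t,i})+b_t\Big)\Big)_+ +\sum_k\Big(\sum_t\|f_{t,k}\|_{\mathcal H_k}^q\Big)^{1/q}. \tag{1}
$$

A minimizer *uses* kernel $k$ if $f_{t,k}\ne0$ for some $t$. Define

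$$
G_{t,k}=[y_{t,i}y_{t,j}K_k(x_{t,i},x_{t,j})]_{i,j},\qquad \|\alpha\|_{t,k}^2=\alpha^\top G_{t,k}\alpha,\qquad r=\frac q{q-1},
$$

and let $P_t=\{\alpha\in[0,1]^n:\sum_i y_{t,i}\alpha_i=0\}$. After division by $C$, the dual of (1) is

$$
\max_{\alpha_t\in P_t}\ \sum_t\mathbf 1^\top\alpha_t\quad\text{s.t.}\quad C^r\sum_t\|\alpha_t\|_{t,k}^r\le1\quad(1\le k\le M). \tag{2}
$$

Strong duality holds. A pair $(f,b)$ and a feasible $\alpha$ are both optimal exactly when the following conditions hold.

- $\alpha_{t,i}=1$ if the corresponding hinge argument is positive, and $\alpha_{t,i}=0$ if it is negative.
- For each used kernel $k$, constraint $k$ is tight and there is $\mu_k>0$ such that, for all $t$,

$$
f_{t,k}=\mu_k\|\alpha_t\|_{t,k}^{r-2}\sum_i\alpha_{t,i}y_{t,i}K_k(x_{t,i},\cdot). \tag{3}
$$

The right side of (3) is read as zero when $\|\alpha_t\|_{t,k}=0$.

A *$C$-path* is a compact interval of values $C>0$, of positive length, at a fixed $q>1$. A *$q$-path* is such an interval of values $q>1$ at a fixed $C$. Given a path $\Gamma$, consider the set of its points at which some minimizer does not use kernel $M$. Let $N_\Gamma(M,T,n)$ be the largest number of connected components of this set, over all datasets in which every $G_{t,k}$ is strictly positive definite.

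### B. Known bounds on paths

Exact path algorithms were developed for the SVM in [7] and for multiple kernel learning in [3]. Gärtner, Jaggi and Maria [5] disproved the conjecture that SVM paths have linear size. They adapted Goldfarb's cube to obtain $\Theta(2^{n/2})$ sets of support vectors. Mairal and Yu [10] proved that the Lasso with $d$ variables has $(3^d+1)/2$ segments in the worst case. A related geometric construction, with nested zigzags, is due to Rörig, Witte and Ziegler [14].

Other works study approximate paths [6], the sample complexity of tuning [11] and its computational hardness [15]. We know of no published bound on the exact path in the exponent, or on how the path of (1) depends jointly on $M$ and $T$.

We borrow two ideas. The first is to triple the number of oscillations with each new variable, at a much smaller scale [10]. The second is to count sign patterns through Khovanskii's theorem [8]. The new ingredients are the transmission of oscillations between tasks, the mechanism that saves a kernel on $q$-paths, and the resulting exact growth rates.

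### C. Main result

**Theorem 1:** Let $M\ge3$, $T\ge2$ and $n\ge29$. Put

$$
R=\begin{cases}\min(T,M-1)&\text{if $\Gamma$ is a $C$-path},\\ \min(T,M)&\text{if $\Gamma$ is a $q$-path}.\end{cases}
$$

There is a constant $c=c(M,T)$ such that

$$
\frac{3^{(n-28)R}}{6\,n^{2R}}\ \le\ N_\Gamma(M,T,n)\ \le\ n^{c}\,3^{nR}.
$$

The upper bound holds for all $M,T\ge1$ and $n\ge2$.

The lower bound does not rely on ties between minimizers. At each parameter value in its proof, either every minimizer uses kernel $M$ or none does.

For comparison, take a path in $C$ at $q=1$. Problem (1) splits into $T$ single-task problems, in which $q$ plays no role. The upper bound for one task then gives at most $Tn^c3^n$ components. Any $q>1$, however close to $1$, raises the exponential factor to $3^{n\min(T,M-1)}$.

## III. DATASETS WITH LONG PATHS

We first build a dataset with $M-1$ kernels in which one dual variable alternates between $0$ and $1$. Kernel $M$ is added at the end to detect this variable.

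### A. A quadratic model of the problem

Fix an interior point $(C_0,q_0)$ of $\Gamma$. By rescaling the kernels, assume $C_0=1$. For a small $\eta>0$, parametrize part of $\Gamma$ by $s\in[0,1]$, setting $1/C=1+\eta s$ on a $C$-path and $q=q_0+\eta s$ on a $q$-path.

A *model* has at most $M-1$ kernels. Kernel $k$ has a size $\nu_k>0$ and a set of member tasks, whose *shares* $E_{t,k}>0$ sum to one. Each task of the model belongs to some kernel. Each member has a real variable $\xi_{t,k}$ and a *drift*

$$
D_{t,k}=\begin{cases}1&\text{on a $C$-path},\\[2pt] \dfrac{\log E_{t,k}}{q_0}-\dfrac{q_0-1}{q_0^2}\displaystyle\sum_{t'}E_{t',k}\log E_{t',k}&\text{on a $q$-path}.\end{cases} \tag{4}
$$

With inner sums taken over members, the kernels contribute

$$
\Psi_s=\sum_k\nu_k\Big[\frac{q_0-1}2\sum_{t<t'}E_{t,k}E_{t',k}(\xi_{t,k}-\xi_{t',k})^2+s\sum_tE_{t,k}D_{t,k}\xi_{t,k}\Big].
$$

Task $t$ also has real variables $e_{t,j}$, $\beta_t^+$ and $\beta_t^-$, constants $\omega_{t,j}>0$ and $B_t\ge0$, and $n-2$ hinges. Hinge $i$ consists of a label $y_{t,i}$ and an affine function $\ell_{t,i}$ of the task's own variables $\xi_{t,\cdot}$ and $e_{t,\cdot}$. The objective of the model is

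$$
\Phi_s=\Psi_s+\sum_t\Big[\frac12\sum_j\omega_{t,j}e_{t,j}^2+\sum_i\big(\beta_t^{y_{t,i}}+\ell_{t,i}\big)_+-\frac{B_t}2(\beta_t^++\beta_t^-)\Big]. \tag{5}
$$

**Proposition 1:** Suppose that $\Phi_s$ has a unique minimizer for each $s$ in a finite set. For every small enough $\eta$, there is a dataset with $M-1$ positive semidefinite kernels and $n$ examples per task with the following property. At each of these $s$, every solution of (2) has $\alpha_{t,i}=1$ if the argument of hinge $(t,i)$ is positive at the minimizer of $\Phi_s$, and $\alpha_{t,i}=0$ if it is negative.

*Proof:* The model is the second-order limit of (1) as $\eta\to0$. The details are in Appendix A. ∎

### B. A chain of tasks

Put $g=n-28$, and define

$$
\operatorname{clip}(v)=\min(1,\max(0,v)),\qquad Z(u)=3u-2\operatorname{clip}(3u-1).
$$

The map $Z$ is $3$-Lipschitz on $\mathbb R$ and sends each third of $[0,1]$ affinely onto $[0,1]$. Each of the tasks $1,\dots,R$ will apply $Z$ a total of $g$ times, using one example per application. The dual variables of these examples will be close to

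$$
\bar e_{t,j}(s)=\operatorname{clip}\big(3Z^{(t-1)g+j-1}(s)-1\big),\qquad 1\le j\le g,
$$

where powers of $Z$ denote iterates. We need two sums of these variables in each task to stay nearly constant. This costs only a polynomial factor, as we now show.

Divide $[0,1]$ into $3^{gR-1}$ equal intervals. Each interval $I$ contains points $s_I^0$ and $s_I^1$ at which $Z^{gR-1}$ equals $1/6$ and $5/6$, respectively.

**Proposition 2:** There are labels $y_{t,j}$, integers $A_t\ge0$ and at least $3^{gR-1}/n^{2R}$ intervals $I$, called *good*, such that for all $t\le R$ and $s\in\{s_I^0,s_I^1\}$,

$$
\Big|\sum_jy_{t,j}\bar e_{t,j}(s)\Big|\le4,\qquad\Big|\sum_j\bar e_{t,j}(s)-A_t\Big|\le4. \tag{6}
$$

*Proof:* Draw the labels independently and uniformly. Fix $I$ and $t$, and flip the $g$ labels of task $t$ one after another. The signed sum at $s_I^0$ moves to its negative in steps of size at most $2$. Hence it has absolute value at most $1$ for one of the $g+1$ label vectors encountered.

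Each of these vectors is uniformly distributed. The bound $1$ therefore holds with probability at least $1/(g+1)$, independently for each task. So some labeling satisfies it for all tasks on a fraction at least $(g+1)^{-R}$ of the intervals.

Among those intervals, a fraction at least $(g+1)^{-R}$ have the same values $A_t=\lfloor\sum_j\bar e_{t,j}(s_I^0)\rfloor$. Finally, $|s_I^1-s_I^0|=2\cdot3^{-gR}$. Passing from $s_I^0$ to $s_I^1$ thus changes either sum by at most $2\cdot3^{-gR}\sum_{i=1}^{gR}3^i<3$. ∎

Task $t$ has an *input* $z_t$ and, for $t<R$, an *output* $z_t'$. These are constant multiples of its variables $\xi_{t,k}$, specified below. Define linear functions and weights by

$$
u_{t,0}=z_t,\qquad u_{t,j}=3u_{t,j-1}-2e_{t,j}\quad(1\le j\le g),
$$

$$
\omega_{t,j}=\omega_{t,0}h^j\quad(1\le j\le g+1),
$$

where $h>0$ is small. We take $\omega_{t,0}=h^{(g+2)(t-1)}$, with one exception in Section III-C. Set $B_t=A_t+12$. The $n-2=g+26$ hinges of task $t$ are as follows.

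- There are $g$ *gates*, with labels $y_{t,j}$ and functions $\omega_{t,j}(3u_{t,j-1}-1-e_{t,j})$.
- There are two hinges with label $+1$ and functions $\pm\tau_t$. For $t<R$, $\tau_t=\omega_{t,g+1}(z_t'-u_{t,g})$. The function $\tau_R$ is given below.
- There are twelve hinges of each label with function zero.

A *link* from task $t$ to task $t+1$ is a kernel with these two members and shares $1/2$. The two drifts are equal and nonzero by (4). Write them as $(q_0-1)c_0/2$. Take the variables to be $z_t'/h$ and $z_{t+1}/h$, and the size to be $4h^2\omega_{t+1,0}/(q_0-1)$. The link contributes to $\Psi_s$ the term

$$
\omega_{t+1,0}\Big[\tfrac12(z_{t+1}-z_t')^2+c_0hs\,(z_{t+1}+z_t')\Big]. \tag{7}
$$

### C. Feeding the parameter into the chain

**First design: $R\le M-1$.** Use links for $t=1,\dots,R-1$, and one more kernel with members $1$ and $R$ and shares $1/2$. Its variables are $-c_0z_1$ and $-c_0z_R'$, where $z_R'$ is a new variable. Its size is $4/((q_0-1)c_0^2)$. It contributes

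$$
\tfrac12(z_1-z_R')^2-s(z_1+z_R'). \tag{8}
$$

Set $\tau_R=3z_R'$. This design uses $R$ kernels and applies to both kinds of path.

**Second design: a $q$-path with $R=M$.** Only $R-1$ kernels are available. Use links for $t=1,\dots,R-2$. The remaining kernel must carry $s$ to task $1$, and also carry the output of task $R-1$ to task $R$. These three tasks are distinct because $M\ge3$.

Give tasks $1,R-1,R$ the shares $E,E',E''$, and call their drifts $D,D',D''$. Choose

$$
E=\exp\big(-h^{-2(g+2)R}\big),
$$

so that task $1$ is very sensitive to $q$. Choose $E''$ so that $D''=0$, which makes task $R$ insensitive to $q$.

To see that this is possible, first put $E=0$ and $E'=1-E''$ in (4). Then $D''<0$ at $E''=1/2$. Also $D''>0$ at some $E''=E^*$ close to $1$, because the entropy term has order $E'\log(1/E')$ while $\log E''$ has order $E'$. By continuity, for every small $E$ there is a zero $E''\in[1/2,E^*]$. Thus $E'$ and $E''$ stay bounded away from zero, and $D'$ stays bounded.

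Put $\Lambda=-D/(q_0-1)$ and $\gamma=E\sqrt\Lambda$. Then $\Lambda^{-1/2}=O(h^{(g+2)R})$, while $\gamma$ and $E\Lambda$ tend to zero faster than every power of $h$. Take the three variables to be

$$
\Lambda z_1,\qquad E\Lambda^{3/2}z_{R-1}',\qquad E\Lambda^{3/2}z_R,
$$

and the size to be $1/((q_0-1)E\Lambda^2)$. The kernel contributes

$$
\begin{aligned}
&\frac{E'}2(z_1-\gamma z_{R-1}')^2+\frac{E''}2(z_1-\gamma z_R)^2-sz_1\\
&\qquad+\frac{E\Lambda E'E''}2(z_R-z_{R-1}')^2+\frac{sE'D'}{(q_0-1)\sqrt\Lambda}\,z_{R-1}'.
\end{aligned} \tag{9}
$$

In this design we set $\omega_{R,0}=E\Lambda$ and $\tau_R=0$.

**Proposition 3:** In either design, let $h$ be small enough and let $I$ be good. For $s\in\{s_I^0,s_I^1\}$, the function $\Phi_s$ has a unique minimizer. At this minimizer, the argument of gate $(R,g)$ is negative if $s=s_I^0$ and positive if $s=s_I^1$.

*Proof:* Appendix B shows that the minimizer has $\beta_t^\pm=0$ and follows the iterates of $Z$ up to $O(h)$, and deduces the signs. ∎

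### D. Proof of the lower bound

Fix $h$ as in Proposition 3, and then $\eta<1$ as in Proposition 1. Tasks beyond $R$ receive zero feature vectors. Write $\alpha_*$ for the dual variable of gate $(R,g)$. For each good $I$, every dual solution with $M-1$ kernels has $\alpha_*=0$ at $s_I^0$ and $\alpha_*=1$ at $s_I^1$.

Let kernel $M$ have a single nonzero Gram entry, equal to $4$, on the diagonal at that example. Its constraint in (2) reads $2C\alpha_*\le1$. Since $C>1/2$, the constraint holds strictly at $s_I^0$ and fails at $s_I^1$.

Now add $\varepsilon$ times the identity to every Gram matrix, which makes them all strictly positive definite. Consider the dual with only its first $M-1$ constraints. As $\varepsilon\to0$, its solutions accumulate only at solutions for $\varepsilon=0$. Indeed, limits are feasible, and a solution for $\varepsilon=0$, multiplied by any factor in $(0,1)$, is feasible for small $\varepsilon$. So for small $\varepsilon$, all these solutions still satisfy constraint $M$ strictly at each $s_I^0$ and violate it at each $s_I^1$.

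At $s_I^0$, the full dual has a solution with constraint $M$ slack, so no minimizer uses kernel $M$. At $s_I^1$, adding constraint $M$ strictly lowers the optimal value, so every minimizer uses kernel $M$.

A component counted by $N_\Gamma$ contains the points $s_I^0$ of at most two good intervals. Otherwise it would contain a whole good interval, including its point $s_I^1$. Proposition 2 therefore gives at least $3^{gR-1}/(2n^{2R})$ components, which is the stated lower bound. ∎

## IV. A MATCHING UPPER BOUND

Each polytope $P_t$ has at most $3^n$ nonempty faces, so there are at most $3^{nT}$ tuples of faces. When $T$ is large, far fewer tuples are needed, because all tasks are driven by the same few numbers.

We use two published results. An *exponential system* is a conjunction of equations and non-strict inequalities between polynomials in $x_1,\dots,x_a,e^{x_1},\dots,e^{x_a}$.

- **(F1)** If such a system has at most $\Delta\ge2$ conditions, each of degree at most $\Delta$, then its solution set in $\mathbb R^a$ has at most $\Delta^{c(a)}$ connected components ([9], [16]; see [4, Sec. 3]).
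- **(F2)** Let $F_1,\dots,F_J$ be smooth functions on $\mathbb R^m$. Suppose that every intersection of at most $m$ of their level sets has at most $B\ge1$ components. Then the vector $(\mathbf 1[F_j\ge0])_{j\le J}$ takes at most $B(J+1)^m$ values ([8]; [1, Thm. 7.6]).

Throughout this section, $c$ denotes constants that depend only on $M$ and $T$.

### A. Separating the tasks

If $f=0$ is optimal, it remains optimal when $C$ or $q$ decreases. The empty set of kernels therefore accounts for at most one interval of $\Gamma$.

Fix a nonempty $S\subseteq\{1,\dots,M-1\}$. It suffices to bound the number of components of the set $\Gamma_S$ on which some minimizer uses exactly the kernels in $S$. We discard tasks with only one label, since $P_t=\{0\}$ for them.

For $\mu\in(0,\infty)^S$, let $\alpha_t(\mu,r)$ maximize over $P_t$ the strictly concave function

$$
Q_t(\alpha)=\mathbf 1^\top\alpha-\sum_{k\in S}\frac{\mu_k}r\|\alpha\|_{t,k}^r.
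$$

By the optimality conditions of Section II-A, a point belongs to $\Gamma_S$ exactly when some $\mu$ satisfies

$$
C^r\sum_t\|\alpha_t(\mu,r)\|_{t,k}^r\le1\quad\text{for all }k,\text{ with equality for }k\in S. \tag{10}
$$

Let $\theta\in\mathbb R^m$ consist of the numbers $\log\mu_k$ and, on a $q$-path, also $\log(r-1)$. The functions $Q_t$ depend only on $\theta$. In particular, $C$ does not occur in them. We have $m\le M-1$ on a $C$-path and $m\le M$ on a $q$-path, so $\min(T,m)\le R$.

### B. Describing one face

For a nonempty face $\sigma\ne\{0\}$ of $P_t$, let $\alpha_\sigma(\theta)$ maximize $Q_t$ on the affine hull of $\sigma$. This point is nonzero: if the hull contains $0$, then $Q_t$ is positive at small positive multiples of a nonzero point of $\sigma$. For the same reason, $\alpha_t(\mu,r)\ne0$. The Hessian of $Q_t$ is negative definite away from $0$, so $\alpha_\sigma$ is smooth on $\mathbb R^m$.

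Let $U_\sigma$ be the set of $\theta$ such that $\alpha_\sigma\in[0,1]^n$ and

$$
y_{t,i}\,\partial_iQ_t(\alpha_\sigma)\le y_{t,j}\,\partial_jQ_t(\alpha_\sigma).
$$

Here $(i,j)$ ranges over the pairs for which, on the relative interior of $\sigma$, the box $[0,1]^n$ allows $y_{t,i}\alpha_i$ to increase and $y_{t,j}\alpha_j$ to decrease. These are at most $n^2+2n$ inequalities, and they imply the optimality conditions on $P_t$. Hence $\alpha_t=\alpha_\sigma$ on $U_\sigma$. Conversely, $\theta\in U_\sigma$ for the face whose relative interior contains $\alpha_t$. So the sets $U_\sigma$ of each task cover $\mathbb R^m$.

We next describe $\alpha_\sigma$ with a number of variables that does not depend on $n$. As in the variational formulation of [13], introduce kernel weights $d\in(0,\infty)^S$. Let $a(d)$ maximize

$$
\mathbf 1^\top\alpha-\tfrac12\sum_{k\in S}d_k\,\alpha^\top G_{t,k}\alpha
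$$

on the affine hull of $\sigma$. By Cramer's rule, $a(d)$ is rational of degree $O(n)$, with a positive denominator. Consider the equations

$$
e^{2\zeta_k}=a(d)^\top G_{t,k}a(d)\quad(k\le M),\qquad \log d_k=\log\mu_k+(r-2)\zeta_k\quad(k\in S). \tag{11}
$$

They imply $\nabla Q_t(a(d))=\mathbf 1-\sum_kd_kG_{t,k}a(d)$, so $a(d)$ is stationary for $Q_t$ on the hull. It follows that (11) has exactly one solution for each $\theta$, and that this solution satisfies $a(d)=\alpha_\sigma(\theta)$.

After clearing denominators, (11) is an exponential system of degree $O(n)$ in the $O(M)$ variables $(\theta,\log d,\zeta)$. Each function defining $U_\sigma$ is rational in $d$ of degree $O(n)$.

### C. Counting

Collect the at most $T(n^2+2n)3^n$ functions that define the sets $U_\sigma$. An intersection of at most $m$ of their level sets is a projection of the solution set of an exponential system with $O(M^2)$ variables and degree $O(n)$. By (F1), it has at most $n^c$ components. By (F2), the functions have at most $n^c3^{nm}$ sign patterns.

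For each pattern, choose one face $\sigma_t$ per task such that $\theta\in U_{\sigma_t}$ whenever $\theta$ has that pattern. The resulting sets $\bigcap_tU_{\sigma_t}$ cover $\mathbb R^m$. The number of distinct tuples chosen is at most

$$
\min(3^{nT},\,n^c3^{nm})\le n^c3^{nR}.
$$

For one tuple, impose (11) and $\theta\in U_{\sigma_t}$ for every $t$, together with (10) and $(C,q)\in\Gamma$. Use the extra variables $\log C$ and $\chi_{t,k}=r(\zeta_{t,k}+\log C)$, so that the left side of (10) is $\sum_te^{\chi_{t,k}}$. We obtain an exponential system with $O(MT)$ variables, $O(Tn^2+MT)$ conditions and degree $O(n)$. By (F1), its continuous image in $\Gamma$ has at most $n^c$ components.

The union of these images is $\Gamma_S$. Summing over the tuples and over $S$ completes the proof of Theorem 1. ∎

## V. CONCLUSION

For fixed $M\ge3$ and $T\ge2$, we determined up to polynomial factors how often a kernel can enter and leave the convex $\ell_1-\ell_q$ multi-task SVM. Exact continuation in $q$ cannot be efficient in the worst case, however short the interval of exponents. With at least as many tasks as kernels, its worst-case output exceeds that of continuation in $C$ by a factor $3^{n-O(\log n)}$.

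The construction uses widely separated scales, so it does not describe typical data or approximate paths. We have not determined the growth rates for $p<1$ or for rank-one kernels.

## VI. APPENDIX

### A. Proof of Proposition 1

Multiplying all $\nu_k$, $\omega_{t,j}$, $\ell_{t,i}$ and $\beta_t^\pm$ by one positive constant multiplies (5) by that constant. We may therefore assume $\sum_k\nu_k\le1$.

*Coordinates.* We use finite-dimensional feature spaces in which different tasks have orthogonal coordinates. At a minimizer, a task has no weight outside its own coordinates. Kernels absent from the model are zero.

Put $a_{t,k}=\nu_kE_{t,k}^{1/q_0}$. In each kernel of which it is a member, task $t$ has a coordinate whose weight we write as

$$
\rho_{t,k}=a_{t,k}(1+\eta\xi_{t,k}).
$$

In one of these kernels it has further orthogonal coordinates, with weights

$$
\eta\,a_{t,k}\sqrt{\frac{\omega_{t,j}}{\nu_kE_{t,k}}}\;e_{t,j}\quad\text{for each }j,\qquad\text{and}\qquad\eta^2\kappa_t.
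$$

Define $\beta_t^\pm$ by $\eta^2\beta_t^\pm=1-\kappa_t\mp b_t$. This is an invertible affine change of variables between the weights and biases and the variables of the model. The expansions below are uniform on bounded sets of model variables.

*Examples.* An example with label $y$ has hinge argument $1-yb_t-L$. By choosing its feature vector, we can make $L$ any linear form in the weights of task $t$.

Write $\eta^2\ell_{t,i}=L_{t,i}+c_{t,i}$, where $L_{t,i}$ is linear in the weights and $c_{t,i}=O(\eta)$ is constant. For hinge $(t,i)$, take the label $y_{t,i}$ and $L=(1-c_{t,i})\kappa_t-L_{t,i}$. Since $\kappa_t-1=O(\eta^2)$, the argument is

$$
\eta^2\big(\beta_t^{y_{t,i}}+\ell_{t,i}\big)+O(\eta^3). \tag{12}
$$

Add two examples of opposite labels, both with

$$
L=\frac12\Big(\sum_k\frac{\nu_kE_{t,k}}{a_{t,k}}\rho_{t,k}-B_t\kappa_t\Big).
$$

Their arguments tend to a limit of at least $1/2$. For small $\eta$, their total loss is therefore

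$$
\text{const}-\eta\sum_k\nu_kE_{t,k}\xi_{t,k}-\eta^2\frac{B_t}2(\beta_t^++\beta_t^-). \tag{13}
$$

*Penalty.* Fix a kernel and drop its index. Taylor expansion gives

$$
\Big(\sum_t\rho_t^{q_0}\Big)^{1/q_0}=\nu\Big[1+\eta\sum_tE_t\xi_t+\eta^2\frac{q_0-1}2\sum_{t<t'}E_tE_{t'}(\xi_t-\xi_{t'})^2\Big]+O(\eta^3).
$$

The further coordinates of task $t$ raise its norm by $\eta^2a_t\sum_j\omega_{t,j}e_{t,j}^2/(2\nu E_t)+O(\eta^3)$. The derivative of the penalty with respect to that norm is $\nu E_t/a_t+O(\eta)$. These coordinates thus add $\frac12\eta^2\sum_j\omega_{t,j}e_{t,j}^2+O(\eta^3)$.

In the objective divided by $C$, the coefficient of $\eta\xi_t$ at a general point $(C,q)$ is $C^{-1}a_t^q\|a\|_q^{1-q}$. At $q_0$ we have

$$
\frac{d}{dq}\log\|a\|_q=\frac1{q_0^2}\sum_tE_t\log E_t.
$$

On either kind of path, the coefficient is therefore $\nu E_t(1+\eta sD_t+O(\eta^2))$, with $D_t$ as in (4).

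*Limit.* The nonconstant terms of order $\eta$ cancel against (13). The objective of (1), divided by $C$, is thus

$$
\text{const}(\eta,s)+\eta^2\Phi_s+O(\eta^3).
$$

After subtracting the constant and dividing by $\eta^2$, we have convex functions that converge locally uniformly to $\Phi_s$. Since $\Phi_s$ has a unique minimizer, all their minimizers converge to it. By (12), nonzero hinge arguments keep their signs for small $\eta$. The optimality conditions of Section II-A give the claim. ∎

### B. Proof of Proposition 3

Constants in $O(\cdot)$ may depend on $n$, $R$ and $q_0$, but not on $h$. Let $V$ be the subspace on which all $\beta_t^\pm$ and all $\tau_t$ vanish. We first minimize over $V$, and then show that leaving $V$ increases the objective.

*Step 1: a unique minimizer on $V$.* Suppose that the quadratic part of $\Phi_s$ vanishes at a point of $V$. Then all $e_{t,j}=0$, and $z_{t+1}=z_t'=3^gz_t$ for $t<R$. In the first design, (8) gives $z_1=z_R'=0$. In the second, (9) gives $z_1=\gamma3^{g(R-1)}z_1$, so $z_1=0$ for small $h$. Thus $\Phi_s$ is strongly convex on $V$ and has a unique minimizer $X^*$ there.

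Let $\alpha_{t,j}\in[0,1]$ be the subgradients of the gates in the optimality conditions at $X^*$. For $t<R$, let $\lambda_t$ be the multiplier of the constraint $z_t'=u_{t,g}$, and put $\lambda_R=0$. The function $u_{t,j}$ involves only $z_t,e_{t,1},\dots,e_{t,j}$, with coefficients independent of $h$. Stationarity gives

$$
\frac{\partial\Psi_s}{\partial z_t'}=\lambda_t\quad(t<R),\qquad\frac{\partial\Psi_s}{\partial z_t}=O(h\omega_{t,0}+|\lambda_t|), \tag{14}
$$

$$
\omega_{t,j}(e_{t,j}-\alpha_{t,j})=O(h\omega_{t,j}+|\lambda_t|). \tag{15}
$$

*Step 2: the multipliers are small.* The two partial derivatives of a link (7) sum to $O(h\omega_{t+1,0})$. For each link, (14) therefore yields

$$
\lambda_t=O(h\omega_{t+1,0}+|\lambda_{t+1}|). \tag{16}
$$

In the first design, this recursion starts from $\lambda_R=0$.

In the second design, the quadratic part of (9) is unchanged when $(z_1,z_{R-1}',z_R)$ moves in the direction $(\gamma,1,1)$. Hence

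$$
\gamma\frac{\partial\Psi_s}{\partial z_1}+\frac{\partial\Psi_s}{\partial z_{R-1}'}+\frac{\partial\Psi_s}{\partial z_R}=O(\Lambda^{-1/2}).
$$

By (14), $\lambda_{R-1}=O(\Lambda^{-1/2}+\gamma|\lambda_1|)$. By (16), $\lambda_1=O(h+|\lambda_{R-1}|)$. Since $\gamma\to0$, we obtain $\lambda_{R-1}=O(\Lambda^{-1/2})=O(h^{(g+2)R})$.

In both designs, backward induction with (16) now gives

$$
\lambda_t=O(h^2\omega_{t,g+1})\qquad(t<R). \tag{17}
$$

*Step 3: the chain iterates $Z$.* By (15) and (17), $e_{t,j}=\alpha_{t,j}+O(h)$. If the gate argument is positive, then $\alpha_{t,j}=1$ and $3u_{t,j-1}-1>e_{t,j}$. If it is negative, then $\alpha_{t,j}=0$ and $3u_{t,j-1}-1<e_{t,j}$. If it is zero, then $3u_{t,j-1}-1=e_{t,j}$. In all three cases,

$$
e_{t,j}=\operatorname{clip}(3u_{t,j-1}-1)+O(h),\qquad u_{t,j}=Z(u_{t,j-1})+O(h).
$$

For each link, (7), (14) and (17) give $z_{t+1}=z_t'+O(h)$. In the first design, (8) gives $z_1=s+O(h)$. In the second, differentiating (9) gives

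$$
(1-E)z_1=s+\gamma(E'z_{R-1}'+E''z_R)+O(h),
$$

$$
E'(z_R-z_{R-1}')=\Lambda^{-1/2}(z_1-\gamma z_R)+O(h).
$$

The preceding relations give $z_{R-1}'=O(1+|z_1|)$. The second equation then gives $z_R=O(1+|z_1|)$, and the first shows that $z_1$ is bounded. Consequently $z_1=s+O(h)$ and $z_R=z_{R-1}'+O(h)$.

In both designs we conclude that

$$
u_{t,j}=Z^{(t-1)g+j}(s)+O(h),\qquad\alpha_{t,j}=\bar e_{t,j}(s)+O(h). \tag{18}
$$

The argument of gate $(R,g)$ is therefore $\omega_{R,g}(-\frac12+O(h))$ at $s_I^0$ and $\omega_{R,g}(\frac12+O(h))$ at $s_I^1$.

*Step 4: $X^*$ is the unique global minimizer.* Let $\Phi_s^0$ be (5) with only the gates among its hinges, and with $A_t$ in place of $B_t$. We have

$$
12\beta_+-6\beta=6|\beta|,\qquad(\beta+\tau)_++(\beta-\tau)_+\ge|\tau|-|\beta|.
$$

It follows that

$$
\Phi_s\ge\Phi_s^0+\sum_t\big(|\tau_t|+5|\beta_t^+|+5|\beta_t^-|\big), \tag{19}
$$

with equality on $V$.

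The numbers $\alpha_{t,j}$ define a subgradient of $\Phi_s^0$ at $X^*$. By stationarity, this subgradient is a linear combination of the forms $\beta_t^\pm$ and $\tau_t$. The coefficient of $\beta_t^\pm$ is

$$
\frac12\Big(\sum_j\alpha_{t,j}-A_t\Big)\pm\frac12\sum_jy_{t,j}\alpha_{t,j}.
$$

By (6) and (18), its absolute value is at most $4+O(h)<5$. For $t<R$, the coefficient of $\tau_t$ is $\lambda_t/\omega_{t,g+1}=O(h^2)$. In the first design, the coefficient of $\tau_R$ is $-(z_1+s)/3$, whose absolute value is less than $1$.

The subgradient inequality and (19) now give $\Phi_s(X)>\Phi_s(X^*)$ for every $X\notin V$. Together with Step 1, this proves uniqueness. ∎
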